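# Redundant variables and the sample size of variable selection in model-based discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the variable role model of Maugis, Celeux and Martin-Magniette, the redundant variables are noisy linear functions of the $s$ discriminant variables, and are useless once these are known. We ask how much they help to find them. With $Q$ variables and $n$ observations, exact selection is shown to have a sharp threshold at $(n-s-1)\kappa=\ln Q+O(n)$, where $\kappa$ is an explicit log-determinant index of the regression coefficients. The required sample size need not grow with $Q$. Under dense redundancy of full rank, $s+4$ observations identify the discriminant variables with probability tending to one as $Q\to\infty$, and no method achieves this with $s+3$. For well conditioned coefficients, a fast spectral procedure attains the threshold, and so does the BIC criterion at fixed sample size. An example shows that BIC does not attain it in general.

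*AMS subject classification:* 62H30, 62C20

*Keywords:* Redundant variables; Variable selection; Gaussian classification models; Sharp threshold; BIC

## 1. Introduction

A classifier must often be built from a few dozen objects described by thousands of variables, only a few of which are needed. The usual theory of this selection problem requires a number $n$ of observations growing at least like the logarithm of the number $Q$ of variables; see [2,9].

Extending the approach of Raftery and Dean [15], Maugis et al. [11,12] divide the variables into discriminant, redundant and independent ones. They prove that a BIC criterion recovers these roles when $Q$ is fixed and $n\to\infty$, and a faster procedure is given in [3]. The leukemia study of [12] is far from this regime. With $n=38$, one of the fitted models has 3 discriminant variables and 1912 redundant variables regressed on them. Each redundant variable is a false candidate, but it is also a noisy measurement of the true ones. It is not obvious which effect prevails.

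The closest result known to us is due to Sood and Hastie [17, Theorem 2], for the same regression structure with spherical errors and no labels. They prove that least squares column subset selection is consistent when $n,Q\to\infty$, $Q/n$ converges, and each true variable has at least of order $Q^{1/2+\gamma}$ coefficients bounded away from zero, for some $\gamma>0$. The detection of observed factors [8,13] and of hubs [16] has also been analyzed with a diverging sample size, of order $\ln Q$ at best in [16]. For fixed $n$, it is known that the space spanned by latent factors can be estimated [4,5], and that false discoveries in hub screening can be controlled [6]. These results do not give the sample size needed for exact selection.

Here we determine this sample size for any Gram matrix of the regression coefficients, with matching upper and lower bounds. Under the condition of [17] on the coefficients, a *bounded* sample turns out to be enough, even for the estimator of [17]. The threshold has the form of a multiple access capacity. That form was found by Jin and Rao [7] for regression with a fixed number of designated responses and $n\to\infty$. In our problem the responses are hidden among the candidates and their number diverges, which changes both the matrix in the formula and the effective sample size.

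Section 2 recalls the model, Section 3 defines the index, and Section 4 gives two selection criteria. The threshold is stated in Section 5, and a fast procedure in Section 6. Explicit sample sizes are computed in Section 7, before a short discussion. All proofs are in the appendices.

## 2. The variable role model

The training sample consists of $n$ independent copies of $(\mathbf x,z)\in\mathbb R^Q\times\{1,\dots,K\}$, where $\mathbf x$ is a row vector. The $n\times Q$ data matrix is denoted by $\underline{\mathbf x}$ and the labels by $\underline z$. In [12], the variables are split into a discriminant set $S$, a redundant set $U$ regressed on some $R\subseteq S$, and an independent set $W$. Put $s=|S|$ and $q=Q-s$. Every model of that collection can be written

$$P(z=k)=p_k,\qquad \mathbf x^S\mid z=k\sim\mathcal N(\mu_k,\Sigma_k),\qquad \mathbf x^{S^c}\mid \mathbf x^S,z\sim\mathcal N(\nu+\mathbf x^S\beta,\Psi).$$

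The $s\times q$ matrix $\beta$ has zero rows for $S\setminus R$ and zero columns for $W$. We write $\alpha=(p_k,\mu_k,\Sigma_k)_{k\le K}$, and $\theta$ for the whole parameter, including $S$ listed in some order. A constant $b\ge1$ is fixed, and one assumption is made.

**(H)** The means $\mu_k$ and the columns of $\beta$ have norm at most $b$. The eigenvalues of the $\Sigma_k$ and of $\Psi$ lie in $[1/b,b]$.

All 14 variance forms of [1] are allowed, including linear and quadratic discriminant analysis (LDA and QDA). The regression errors may be correlated.

Throughout, $s+2\le n\le Q$ and
$$N=n-1,\qquad d=n-s-1.$$
The operator norm is $\|\cdot\|$, and $M_{AA}$ is the principal submatrix of $M$ indexed by $A$. Unless otherwise stated, constants depend only on $s$, $b$ and the tolerances $\varepsilon,\delta$ below. The value of $C$ may change from line to line.

## 3. The redundancy index

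Let $B=\beta\beta^\top$, an $s\times s$ matrix. Bounding the spectrum of the full variance matrix, as in [2], keeps $B$ bounded. Under (H), it can be of order $Q$. Define

$$j(\lambda)=\frac{\lambda^2}{\lambda+Q/n},\qquad J=j(B)=B\Big(B+\frac Qn I\Big)^{-1}B,$$

and the *redundancy index*

$$\kappa(B)=\min_{\emptyset\ne A\subseteq S}\ \frac1{2|A|}\ln\det(I+J_{AA}).\tag{1}$$

The following heuristic explains (1). If $\beta$ were known, the other variables would measure each row of $\underline{\mathbf x}^S$ with a precision matrix of order $B$. Ignorance of $\beta$ lowers this precision to $J$. Moreover, only the span of the centered columns of $\underline{\mathbf x}^S$ is revealed, as in communication over an unknown channel [18]. This leaves $d$ informative coordinates per column. There are about $Q^{|A|}$ ways to replace the variables of $A$, and each fits by chance with probability about $\det(I+J_{AA})^{-d/2}$. Thus $d\kappa(B)$ should be compared with $\ln Q$.

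## 4. Selection criteria

Center the columns of $\underline{\mathbf x}$ and regard them as vectors $y_1,\dots,y_Q$ of $\mathbf 1^\perp\simeq\mathbb R^N$. Let $G=\sum_k y_ky_k^\top$. For a set $T$ of variables, $P_T$ is the orthogonal projector on the span of $(y_k)_{k\in T}$, and $P_T^\perp=I-P_T$.

The first criterion, to be minimized, is the value of a semidefinite program in dimension $N$:

$$\operatorname{sc}(T)=\inf_{c\in\mathbb R,\ M\succeq0}\left\{\frac{\|G-cI-M\|}{\sqrt{nQ}}+\frac{\|P_T^\perp MP_T^\perp\|}{n}\right\}.\tag{2}$$

It is small when $G$ is close to a multiple of the identity plus a matrix almost supported by the span of $T$.

The second is the BIC criterion of [12], for the models with $S=R=T$, $|T|=s$, $W=\emptyset$, the LDA form and a spherical regression variance. Up to a term free of $T$, it equals

$$\operatorname{crit}(T)=-n\ln\det V_T-nq\ln\operatorname{RSS}(T),\qquad \operatorname{RSS}(T)=\operatorname{tr}(P_T^\perp G),\tag{3}$$

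where $V_T$ is the within-class scatter matrix of $\underline{\mathbf x}^T$. Its maximizer is denoted by $\hat S_{\rm BIC}$. Minimizing RSS alone gives the estimator of [17].

## 5. Theoretical properties

### 5.1. Consistency

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are constants $t$ and $C_1$ with the following property. If (H) holds and*
$$d\,\kappa(B)\ge\ln Q+C_1n,$$
*then, with probability at least $1-\varepsilon$, $S$ is the only set $T$ with $|T|\le s$ and $\operatorname{sc}(T)\le t$.*

On this event, $S$ minimizes (2) among the sets of size $s$. It is also the smallest set with score at most $t$, so an upper bound on $s$ is enough to define a selector. The proof is in Appendix B.

### 5.2. Optimality

The converse holds near every $B$. Fix $\delta\in(0,1/2]$, a parameter $\alpha$ satisfying (H), and a matrix $B\succeq0$ with $\operatorname{tr}B\le b^2q/4$. Let $\mathcal U(B)$ be the set of parameters $\theta$ satisfying (H), with this $\alpha$, with $\Psi=I$, with any position of $S$, and whose Gram matrix $B_\theta$ satisfies

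$$B_\theta=LBL^\top\ \text{ for some }\|L-I\|\le\delta,\qquad |\kappa(B_\theta)-\kappa(B)|\le C_0.$$

The constant $C_0=C_0(s,\delta)$ is given by Lemma 9. The last condition ensures that the lower bound does not come from parameters with a much smaller index. A *selector* is any function $\hat S$ of $(\underline{\mathbf x},\underline z)$, possibly randomized. It may depend on $s$, $\alpha$ and $B$.

**Theorem 2.**

(i) *For every $\varepsilon\in(0,1)$ there is a constant $C_2$ such that, if*
$$d\,\kappa(B)\le\ln Q-C_2n,$$
*every selector satisfies $P_\theta(\hat S=S)\le\varepsilon$ for some $\theta\in\mathcal U(B)$.*

(ii) *Fix $n$ and a real number $m$. There are $c>0$ and $Q_0$, depending also on $n$ and $m$, such that if $Q\ge Q_0$ and $d\,\kappa(B)\le\ln Q+m$, every selector satisfies $P_\theta(\hat S\ne S)\ge c$ for some $\theta\in\mathcal U(B)$.*

The proof is in Appendix C. Theorem 1 and Theorem 2(ii), the latter applied along a subsequence, give an exact condition.

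**Corollary 3.** *Let $n$ be fixed and $Q\to\infty$. A selector with error probability tending to zero uniformly on $\mathcal U(B_Q)$ exists if and only if*
$$(n-s-1)\,\kappa(B_Q)-\ln Q\longrightarrow+\infty.$$

### 5.3. The BIC criterion

**Theorem 4.** *Assume (H), fix $n\ge K+s$ and let $Q\to\infty$.*

(i) *If $\lambda_{\min}(B)/Q^{1/2+1/d}\to\infty$, then $P(\hat S_{\rm BIC}=S)\to1$.*

(ii) *The same holds if $\min_iB_{ii}\ge cQ^{1/2+\gamma}$ for some $c,\gamma>0$, and $d>2s/\gamma$.*

(iii) *Let $s=2$, let $\alpha$ be fixed, let $\Psi=I$, and let all entries of $\beta$ equal $1/2$. For $n\in\{8,9,10\}$, $P(\hat S_{\rm BIC}=S)\to0$, whereas the minimizer of (2) over pairs equals $S$ with probability tending to one.*

*All three statements also hold with the minimizer of RSS in place of $\hat S_{\rm BIC}$.*

When $B$ has a bounded condition number, the condition in (i) is that of Corollary 3, so BIC is optimal. In (iii), BIC fails although the true model is among those it compares. It uses the second selected variable to fit the noise in $G$. The proof is in Appendix D.

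In Theorem 1, and in (i) and (ii) for RSS, the law of $\mathbf x^S$ enters only through the singular value bounds of Lemma 6. For a sub-Gaussian law with variance matrix bounded below, these bounds hold with probability $1-\varepsilon$ once $n$ exceeds a constant. Hence, under the distributional assumptions of [17, Theorem 2], any prescribed error probability is reached for large $Q$ with a sample size independent of $Q$.

## 6. A fast selection procedure

Minimizing (2) involves about $Q^s$ subsets. For well conditioned $B$, the search can be replaced by three steps, which cost $O(n^2Q)$ operations.

1. Compute the projector $\hat P$ on the $s$ leading eigenvectors of $G$.
2. For each variable $k$, compute $\|(I-\hat P)y_k\|/\|y_k\|$.
3. Select the $s$ variables with the smallest values.

The idea of examining residuals on principal components comes from the work on observed factors [8,13].

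**Theorem 5.** *For every $\varepsilon\in(0,1)$ there is a constant $C_3$ such that, if (H) holds and*
$$\frac d2\ln\{1+j(\lambda_{\min}(B))\}\ge\ln Q+C_3n,$$
*this procedure returns $S$ with probability at least $1-\varepsilon$.*

If the condition number of $B$ is bounded, the left-hand side is $d\kappa(B)+O(n)$, and the procedure attains the threshold. The proof is in Appendix E.

## 7. Applications

Let $n^\star$ be the smallest fixed sample size at which consistent selection is possible, in the sense of Corollary 3.

### 7.1. Dense redundancy

Let $B=qB_0$, where $B_0$ is fixed, has a positive diagonal, and has trace at most $b^2/4$. For fixed $n$, $\det(I+J_{AA})$ is of order $Q^{\operatorname{rank}B_{AA}}$. Therefore

$$n^\star=s+2+\left\lfloor2\max_{\emptyset\ne A\subseteq S}\frac{|A|}{\operatorname{rank}B_{AA}}\right\rfloor.\tag{4}$$

If $B_0$ has full rank, $n^\star=s+4$. If all redundant variables depend on a single linear combination of the discriminant ones, $n^\star=3s+2$.

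### 7.2. Weaker redundancy

Let $B=\lambda I$. This is the Gram matrix obtained when each discriminant variable has $\lambda$ noisy copies. Then $\kappa=\frac12\ln\{1+j(\lambda)\}$, and Theorems 1 and 2 give Table 1.

**Table 1.** Sample size needed for exact selection on $\mathcal U(\lambda I)$.

| Redundancy | Sample size |
|---|---|
| $\lambda\asymp Q^{1/2+\gamma}$, $0<\gamma\le1/2$ | exactly $s+2+\lfloor1/\gamma\rfloor$ |
| $\lambda\asymp\sqrt Q$ | $(2+o(1))\ln Q/\ln\ln Q$ |
| $\lambda\gg\sqrt{Q/\ln Q}$ | $o(\ln Q)$ |
| $\lambda=O(\sqrt{Q/\ln Q})$ | at least of order $\ln Q$ |

For general $B$ and fixed $n$, $J$ lies between two constant multiples of $B^2/Q$. Also,
$$\frac1{2s}\ln(1+\min_iJ_{ii})\le\kappa(B)\le\frac12\ln(1+\min_iJ_{ii}).$$
Hence $n^\star$ is finite if and only if $\min_i(B^2)_{ii}\ge Q^{1+\gamma}$ for some $\gamma>0$ and all large $Q$.

### 7.3. Discriminant variables without redundant ones

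If $R\ne S$, as in the simulated example of [12], then $B$ has a zero row and $\kappa(B)=0$. By Theorem 2, at least of order $\ln Q$ observations are needed, however many redundant variables there are. The distinction between $R$ and $S\setminus R$ plays no part in the Bayes classifier, yet it can separate a bounded sample size from an unbounded one.

## 8. Discussion

Redundant variables can remove the statistical cost of selection. Above the threshold, LDA, QDA or any other classifier fitted on the selected variables coincides, with probability $1-\varepsilon$, with the same classifier fitted on $S$. Its own parameters must of course still be estimated. Criterion (2) ignores the labels while Theorem 2 allows their use, so under (H) the labels affect only the $O(n)$ term.

The results have several limits. The size $s$ is fixed, and when $\kappa$ is bounded the $O(n)$ term is as large as the main term. The lower bound is local in $B$, so knowledge of finer features of $\beta$, such as its signs, might help. Very small samples rely on the regressors being observed exactly, as the model postulates. Finally, Theorem 4 concerns the maximizer of (3), and says nothing about the stepwise algorithm of [12]. The regression term of the other redundant variables, which carries the information used here, cancels from the Bayes factor of that algorithm.

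## Appendix A. Two lemmas on Gaussian matrices

Two elementary bounds are used. If $g$ is Gaussian in $\mathbb R^k$ with any mean and variance matrix $\succeq I/b$, bounding its density gives
$$P(\|g\|\le u\sqrt k)\le(u\sqrt{eb})^k.\tag{A.1}$$
Next, let $p$ be a Gaussian density in dimension at most $Cn$, with mean $\mu$ of norm at most $C\sqrt n$ and variance eigenvalues in $[1/b,b]$. Since $\|y-\mu\|^2\ge\|y\|^2/2-\|\mu\|^2$,
$$p\le e^{Cn}\times\text{the density of }\mathcal N(0,2bI).\tag{A.2}$$
Note also that $n\le(s+2)d$. Put $\bar X=(\mathbf 1,\underline{\mathbf x}^S)$, and let $X=(y_i)_{i\in S}$ be the centered $N\times s$ matrix.

**Lemma 6.** *For every $\varepsilon$ there is $C$ such that the event*
$$\mathcal G=\{\text{all singular values of }\bar X\text{ and }X\text{ lie in }[\sqrt n/C,\ C\sqrt n]\}$$
*has probability at least $1-\varepsilon/4$.*

**Proof.** The upper bounds follow from $\mathbb E\|\bar X\|_F^2\le Cn$. Let $r_i$ be the distance from column $i$ of $X$ to the span of the others. Given the labels and the other columns of $\underline{\mathbf x}^S$, it is the norm of a Gaussian vector in dimension $n-s$ with variance $\succeq I/b$. The lower bound for $X$ follows from (A.1) and $\operatorname{tr}(X^\top X)^{-1}=\sum_ir_i^{-2}$. Finally, if $\bar x$ is the row of column means,
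$$\bar X=(\mathbf 1,\ \underline{\mathbf x}^S-\mathbf 1\bar x)\begin{pmatrix}1&\bar x\\0&I\end{pmatrix}.$$
The two blocks of the first factor are orthogonal and $\|\bar x\|\le C$, which gives the lower bound for $\bar X$. □

**Lemma 7.** *Condition on $(\underline z,\underline{\mathbf x}^S)$ and suppose that $\mathcal G$ holds.*

(a) *Let $M\succeq0$ be a fixed $s\times s$ matrix and let $u>0$. The probability that some $T\ne S$ of size $s$ satisfies $\|P_T^\perp XM^{1/2}\|\le u\sqrt n$ is at most*
$$e^{Cn}\sum_{\emptyset\ne A\subseteq S}Q^{|A|}\det(I+M_{AA})^{-d/2},$$
*where $C$ also depends on $u$.*

(b) *For $k\notin S$ and $\rho>0$, $P(\|P_S^\perp y_k\|\le\rho\|y_k\|)\le e^{Cn}\rho^d$.*

**Proof.** (a) Fix $T$, and put $A=S\setminus T$ and $a=|A|$. Project on the orthogonal complement of $(y_i)_{i\in S\cap T}$, which has dimension $d+a$. Let $\tilde X$ and $\tilde Y$ be the projections of the columns in $A$ and in $T\setminus S$. Within this space, let $P$ be the projector of rank $d$ orthogonal to $\tilde Y$, and put
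$$H=n^{-1/2}\tilde X(I+M_{AA})^{1/2}.$$
Since $P_T^\perp$ annihilates the columns in $S\cap T$, and $\|\tilde X\|\le C\sqrt n$, the event for $T$ implies $\|PH\|\le C$. The smallest singular value of $\tilde X$ is at least that of $X$. Hence the singular values of $H$ satisfy
$$\sigma_1\cdots\sigma_a\ge C^{-1}\det(I+M_{AA})^{1/2}.$$

By (A.2), at the cost of a factor $e^{Cn}$, we may take $\tilde Y$ centered and spherical. The range of $P$ is then uniform, and can be realized as the range of a standard Gaussian $(d+a)\times d$ matrix $\Gamma$. By rotation invariance, $\|\Gamma\|$ is independent of this range. It is at most $C\sqrt d$ with probability at least $1/2$. Since $\Gamma^\top H=\Gamma^\top PH$,
$$\Pr(\|PH\|\le C)\le2\Pr(\|\Gamma^\top H\|\le C\sqrt d)\le2\prod_{i=1}^a(C/\sigma_i)^d.$$
The last step applies (A.1) to the images under $\Gamma^\top$ of the left singular vectors of $H$, which are independent and standard Gaussian. At most $Q^a$ sets $T$ correspond to each $A$, and (a) follows.

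(b) By (A.2) and scale invariance, we may take $y_k$ standard Gaussian. Its norm is independent of its direction, and is at most $\sqrt{2N}$ with probability at least $1/2$. The probability is then at most $2P(\|P_S^\perp y_k\|\le\rho\sqrt{2N})\le2(C\rho)^d$. □

## Appendix B. Proof of the consistency theorem

*Decomposition of $G$.* The centered columns outside $S$ form the matrix $Y=X\beta+E$, where $E$ has $N$ independent $\mathcal N(0,\Psi)$ rows and is independent of $X$. Write the polar decomposition $\beta=B^{1/2}V^\top$, where $VV^\top$ projects on the row space of $\beta$. Put
$$\Pi=I-VV^\top,\qquad Z=EV,\qquad F=YV=XB^{1/2}+Z,\qquad c_0=\operatorname{tr}(\Pi\Psi).$$
Since $Y\Pi=E\Pi$,
$$G=FF^\top+c_0I+\Delta,\qquad\Delta=XX^\top+E\Pi E^\top-c_0I.\tag{B.1}$$

For a unit vector $v$, $v^\top E\Pi E^\top v$ is a sum of at most $Q$ independent $\chi^2_1$ variables with weights in $[0,b]$. By [10, Lemma 1], it differs from its mean $c_0$ by more than $2b\sqrt{Qu}+2bu$ with probability at most $2e^{-u}$. Take $u=Cn$ and a union bound over a $1/4$-net of the sphere with at most $9^N$ points. Also, $\mathbb E\|Z\|_F^2\le bsn$. With $\eta=\sqrt{nQ}$, so that $n\le\eta\le Q$, we find that the event
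$$\mathcal G\cap\{\|\Delta\|\le C\eta,\ \|Z\|\le C\sqrt n\}\tag{B.2}$$
has probability at least $1-\varepsilon/2$. We work on this event.

Taking $c=c_0$ and $M=FF^\top$ in (2) gives $\operatorname{sc}(S)\le\|\Delta\|/\eta+\|Z\|^2/n\le t$, for a constant $t$.

*Sets with a small score.* We claim that $|T|=s$ and $\operatorname{sc}(T)\le t$ imply
$$\|P_T^\perp XJ^{1/2}\|\le C\sqrt n.\tag{B.3}$$
For such a set there are $c$ and $M\succeq0$ with
$$\|FF^\top-M+(c_0-c)I\|\le C\eta,\qquad\|P_T^\perp MP_T^\perp\|\le Cn.$$
Testing the first bound on a unit vector orthogonal to the columns of $F$ gives $c_0-c\ge-C\eta$. Testing it on a unit vector in the range of $P_T^\perp$ gives $c_0-c\le C\eta$. Hence $\|FF^\top-M\|\le C\eta$.

Let $v$ be a unit vector in the range of $P_T^\perp$. Then $\|F^\top v\|^2\le C\eta$. For any $w$, the Cauchy–Schwarz inequality for $M$ yields
$$|v^\top FF^\top w|\le(v^\top Mv)^{1/2}(w^\top Mw)^{1/2}+C\eta\|w\|\le C\sqrt n\,\|F^\top w\|+C\eta\|w\|.\tag{B.4}$$
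Let $u$ be a unit eigenvector of $B$ with eigenvalue $\lambda$, and choose $w=X(X^\top X)^{-1}u$. Then $\|w\|\le C/\sqrt n$ and $F^\top w=\sqrt\lambda\,u+Z^\top w$, with $\|Z^\top w\|\le C$. Moreover,
$$v^\top FF^\top w=\lambda\,v^\top Xu+\sqrt\lambda\,v^\top Zu+(F^\top v)^\top Z^\top w.$$
Together with (B.4), this gives $\lambda|v^\top Xu|\le C(\sqrt{n\lambda}+\sqrt Q)$, and so $j(\lambda)(v^\top Xu)^2\le Cn$. Summing over an eigenbasis proves (B.3).

*Conclusion.* By Lemma 7(a), the probability that $\mathcal G$ holds and some $T\ne S$ of size $s$ satisfies (B.3) is at most
$$e^{Cn}\sum_{A\neq\emptyset}\exp\{-|A|(d\kappa(B)-\ln Q)\}.$$
This is at most $\varepsilon/2$ when $C_1$ is large. Finally, any smaller set is contained in a set of size $s$ other than $S$, and enlarging a set cannot increase its score. □

## Appendix C. Proof of the optimality theorem

We put a prior on $\theta$ and compare the resulting experiment with an auxiliary one, as in converse bounds for channel coding [14]. In the auxiliary experiment, the redundant variables are generated from a blurred copy of the discriminant ones. Lemmas 8 and 9 are stated after the main argument.

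*The prior.* Let $A$ attain the minimum in (1), and put $a=|A|$. Let $(\lambda_i,u_i)$ be the eigenpairs of $B$, with $\lambda_1\ge\dots\ge\lambda_s$. Let $\Xi=(\epsilon_{ik})$ be an $s\times q$ matrix of independent uniform signs, and set
$$\xi_k=\sum_{i=1}^s\sqrt{\lambda_i/q}\ \epsilon_{ik}u_i,\qquad\text{so that }\|\xi_k\|\le b/2.$$
Let $\Theta$ be an independent $(s+1)\times s$ matrix whose columns outside $A$ are zero. Its free entries are jointly uniform on the set $\mathcal O$ of Lemma 9, which fills at least half of the cube $[-\delta/(3s),\delta/(3s)]^{(s+1)a}$. Write $h$ for the first row of $\Theta$ and $L_1-I$ for the remaining block. Take
$$\beta_k=L_1\xi_k,\qquad\nu_k=h\xi_k,\qquad\Psi=I,$$
and arrange the $Q$ variables in a uniformly random order. Assumption (H) holds. By Lemma 9, the prior probability of $\mathcal U(B)$ tends to one as $Q\to\infty$, uniformly in $B$ and $n$.

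Given $(\underline z,\underline{\mathbf x}^S,\Theta)$, the other $q$ uncentered columns are independent with common density $g_\Phi$. Here $g_\Phi$ is the density of $\Phi\xi_1+e$ with $e\sim\mathcal N(0,I_n)$, and
$$\Phi=\underline{\mathbf x}^S+\bar X\Theta.$$

*The auxiliary experiment.* Let $\Gamma$ be an independent standard Gaussian $n\times a$ matrix, conditioned on $\|\Gamma\|_F^2\le2na$. This condition has probability at least $1/2$. For $\tau\ge1$, define $\tilde\Phi$ by its columns:
$$\tilde\Phi_A=\Phi_A+\Gamma(I+J_{AA}/\tau^2)^{-1/2},\qquad\tilde\Phi_{S\setminus A}=\Phi_{S\setminus A}=\underline{\mathbf x}^{S\setminus A}.$$
Let $\mathbb P$ be the joint law of $\Theta$, $\Gamma$, the ordering and the data, conditioned on $\mathcal G$. Let $\tilde{\mathbb P}$ be the same law with $g_{\tilde\Phi}$ in place of $g_\Phi$. Both $\|\Phi\|$ and $\|\tilde\Phi\|$ are at most $C\sqrt n$. Lemma 8 gives
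$$\operatorname{KL}(\mathbb P,\tilde{\mathbb P})+\operatorname{KL}(\tilde{\mathbb P},\mathbb P)\le C\tau^2n.\tag{C.1}$$
Here and below, $C$ does not depend on $\tau$.

*Success in the auxiliary experiment.* Put $D_\tau=\det(I+J_{AA}/\tau^2)$. We show that
$$\tilde{\mathbb P}(\hat S=S)\le e^{Cn}D_\tau^{d/2}Q^{-a}.\tag{C.2}$$

Given $(\underline z,\underline{\mathbf x}^S)$, split $\tilde\Phi_A$ along the range of $\bar X$ and its $d$-dimensional orthogonal complement. If $\Gamma$ is not conditioned, the two parts are independent. The first contains the summand $\bar X\Theta_A$, so its density is at most $C$ on $\mathcal G$. The second has density at most $D_\tau^{d/2}$. Conditioning $\Gamma$ at most doubles the bound on their joint density.

The density of $\underline{\mathbf x}^S$ given $\underline z$ is at most $e^{Cn}$. Furthermore, each column $x_i$ of $\underline{\mathbf x}^S$ satisfies $g_{\tilde\Phi}(x_i)\ge e^{-Cn}$, because $\|x_i-\tilde\Phi\xi_1\|\le C\sqrt n$. Therefore
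$$\frac{\mathbb I_{\mathcal G}}{P(\mathcal G)}\,p(\underline{\mathbf x}^S\mid\underline z)\,p(\tilde\Phi_A\mid\underline{\mathbf x}^S)\le e^{Cn}D_\tau^{d/2}\,\mathbb I_{\{\|\tilde\Phi\|_F\le C\sqrt n\}}\prod_{i\in A}g_{\tilde\Phi}(x_i).$$

Insert this bound in the integral defining $\tilde{\mathbb P}(\hat S=S)$, and fix $\underline z$ and $\tilde\Phi=(\tilde\Phi_A,\underline{\mathbf x}^{S\setminus A})$. The $a$ columns in $A$ and the $q$ columns outside $S$ are now integrated as independent draws from the same density. Since the order is uniform, the selector is equally likely to return $S\setminus A$ together with any $a$ of them. This inner integral is thus at most $\binom{q+a}{a}^{-1}\le CQ^{-a}$. It remains to average over $\underline z$ and to integrate $\tilde\Phi$ over a ball of radius $C\sqrt n$ in $\mathbb R^{ns}$. That ball has volume at most $e^{Cn}$, which proves (C.2).

*Proof of (i).* For any event $\mathcal E$, the data processing inequality gives
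$$\operatorname{KL}(P_1,P_2)\ge P_1(\mathcal E)\ln\frac1{P_2(\mathcal E)}-\ln2.\tag{C.3}$$
Take $\tau=1$, so that $D_1^{d/2}=e^{ad\kappa(B)}$. By (C.1)–(C.3),
$$\mathbb P(\hat S=S)\le\frac{Cn+\ln2}{(C_2-C)n}\le\frac\varepsilon4$$
when $C_2$ is large. Without the conditioning on $\mathcal G$, the average success probability is at most $\varepsilon/2$. The hypothesis forces $Q\ge e^{C_2n}$, so $\mathcal U(B)$ has prior probability at least $1/2$. Some $\theta\in\mathcal U(B)$ therefore has success probability at most $\varepsilon$.

*Proof of (ii).* Define $\mathcal G$ with $\varepsilon=1/2$. If $\|J_{AA}\|\le\tau^2$, then $D_\tau\le2^a$. Otherwise, comparing the factors due to the largest eigenvalue gives $D_\tau\le2D_1/\tau^2$. Since $D_1^{d/2}\le e^{am}Q^a$, the bound (C.2) is at most $1/2$ for a large constant $\tau$ and all large $Q$. Apply (C.3) with $P_1=\tilde{\mathbb P}$ and $P_2=\mathbb P$ to get
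$$\mathbb P(\hat S\ne S)\ge\exp\{-2(C\tau^2n+\ln2)\}.$$
As $P(\mathcal G)\ge1/2$ and the prior mass outside $\mathcal U(B)$ tends to zero, (ii) follows. □

**Lemma 8.** *If $\|\Phi\|,\|\tilde\Phi\|\le C\sqrt n$, then $q\operatorname{KL}(g_\Phi,g_{\tilde\Phi})\le C\|(\Phi-\tilde\Phi)J^{1/2}\|_F^2$.*

**Proof.** Let $\pi_f=\frac12\mathcal N(f,I)+\frac12\mathcal N(-f,I)$ and $r=\max(\|f\|,\|\tilde f\|)$. We first show that
$$\operatorname{KL}(\pi_f,\pi_{\tilde f})\le C\min(1,r^2)\|f-\tilde f\|^2.\tag{C.4}$$
Convexity gives the bound $\|f-\tilde f\|^2/2$, so suppose $r\le1$. The density of $\pi_f$ with respect to $\mathcal N(0,I)$ is $e^{-\|f\|^2/2}\cosh(f^\top y)\ge e^{-1/2}$. Bounding KL by the $\chi^2$ divergence,
$$\begin{aligned}\operatorname{KL}(\pi_f,\pi_{\tilde f})&\le\sqrt e\,\{\cosh\|f\|^2-2\cosh(f^\top\tilde f)+\cosh\|\tilde f\|^2\}\\&=\sqrt e\sum_{k\ge1}\frac{\|f^{\otimes2k}-\tilde f^{\otimes2k}\|^2}{(2k)!}\le\sqrt e\sum_{k\ge1}\frac{(2k)^2r^{4k-2}}{(2k)!}\|f-\tilde f\|^2,\end{aligned}$$
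which gives (C.4).

Now $g_\Phi$ is the density of $s^{-1/2}$ times a sum of independent vectors with laws $\pi_{f_i}$, where $f_i=\sqrt{s\lambda_i/q}\,\Phi u_i$. By data processing and (C.4),
$$q\operatorname{KL}(g_\Phi,g_{\tilde\Phi})\le C\sum_i\lambda_i\min(1,n\lambda_i/Q)\,\|(\Phi-\tilde\Phi)u_i\|^2.$$
The result follows from $\lambda\min(1,n\lambda/Q)\le2j(\lambda)$. □

**Lemma 9.** *There are a constant $C_0(s,\delta)$ and a subset $\mathcal O$ of the cube, of at least half its volume, such that for all large $Q$ the conditions $\Theta\in\mathcal O$ and $\|\Xi\Xi^\top/q-I\|\le Q^{-1/3}$ imply $\theta\in\mathcal U(B)$. The second condition has probability $1-O(Q^{-1/3})$.*

**Proof.** The probability bound follows from $\mathbb E\|\Xi\Xi^\top/q-I\|_F^2\le s^2/q$. Write $\Xi\Xi^\top/q=HH^\top$, with $H$ lower triangular and $\|H-I\|\le CQ^{-1/3}$. In the basis $(u_i)$, define a lower triangular matrix $L_2$ by
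$$(L_2)_{ii}=H_{ii},\qquad(L_2)_{ik}=\sqrt{\lambda_i/\lambda_k}\,H_{ik}\quad(i>k),$$
with $0/0=0$. Then $L_2B^{1/2}=B^{1/2}H$ and $\|L_2-I\|\le CQ^{-1/3}$. Hence $B_\theta=LBL^\top$ with $L=L_1L_2$. Since $\|L_1-I\|\le\delta/3$, we have $\|L-I\|\le\delta$ for large $Q$.

It remains to compare the indices. Put $\mathcal J=I+J$, and write $\asymp$ for two-sided bounds up to constants in the order of symmetric matrices. The identity
$$j(LBL^\top)=LB\Big\{B+\frac Qn(L^\top L)^{-1}\Big\}^{-1}BL^\top$$
shows that $I+j(B_\theta)\asymp L\mathcal JL^\top$. For $i>k$, since $j(\lambda_k)\le\lambda_k$,
$$\frac{\lambda_i\{1+j(\lambda_k)\}}{\lambda_k\{1+j(\lambda_i)\}}\le\frac{1+\lambda_i}{1+j(\lambda_i)}\le1+\sqrt Q,$$
where the last bound is checked separately for $\lambda_i\le\sqrt Q$ and $\lambda_i>\sqrt Q$. Thus $\|\mathcal J^{-1/2}L_2\mathcal J^{1/2}-I\|\le CQ^{-1/12}$, and so
$$I+j(B_\theta)\asymp L_1\mathcal JL_1^\top.$$

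Return to the original basis. For nonempty $A'\subseteq S$, let
$$p_{A'}(\Theta)=\det\big[(L_1\mathcal JL_1^\top)_{A'A'}\big]\big/\det\mathcal J_{A'A'}.$$
This is a polynomial of degree at most $2s$, equal to $1$ at the origin. Among polynomials of such degree with supremum norm at least $1$ on the cube, the volume of $\{|p|\le c\}$ tends to zero uniformly as $c\to0$. Indeed, those of norm $1$ form a compact set, and each has a null zero set. For some $c(s,\delta)>0$, the set $\mathcal O=\{\min_{A'}p_{A'}\ge c\}$ therefore fills half of the cube. On it, $\kappa(B_\theta)\ge\kappa(B)-C$.

Finally, the rows of $L_1$ indexed by $A$ vanish outside the columns in $A$. Hence $p_A=\{\det(L_1)_{AA}\}^2\le C$, and $\kappa(B_\theta)\le\kappa(B)+C$. □

## Appendix D. Proof of the theorem on BIC

Here $n$ is fixed, and constants may depend on it. We first check that
$$\max_{|T|=s}|\ln\det V_T|=O_P(\ln Q).\tag{D.1}$$
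List the variables of $T\cap S$ first. Then $\det V_T$ is the product of the squared distances from each column to the span of the class indicators and the preceding columns. This span has dimension at most $K+s-1<n$. Given the labels and the preceding columns, the current column is Gaussian with variance $\succeq I/b$. Each distance is thus below $Q^{-s-1}$ with probability $O(Q^{-s-1})$. A union bound and $\max_k\|y_k\|^2=O_P(Q)$ give (D.1).

Since $\|B\|\le b^2Q$, (B.1) and (B.2) give $G=XBX^\top+c_0I+\Delta_1$ with $\|\Delta_1\|=O_P(\sqrt Q)$. Hence
$$\operatorname{RSS}(T)-\operatorname{RSS}(S)=\|P_T^\perp XB^{1/2}\|_F^2+\operatorname{tr}\{(P_S-P_T)\Delta_1\}.\tag{D.2}$$
Let $\hat S$ be either estimator. By (D.1) and $\operatorname{RSS}(S)=O_P(Q)$, we have $\operatorname{RSS}(\hat S)\le\operatorname{RSS}(S)+O_P(\ln Q)$. With $\hat\rho=\|P_{\hat S}-P_S\|\le1$, it follows that
$$\|P_{\hat S}^\perp XB^{1/2}\|_F^2\le O_P(\sqrt Q)\,\hat\rho+O_P(\ln Q).\tag{D.3}$$

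*Proof of (i).* Put $\lambda=\lambda_{\min}(B)$. Since $\lambda\le b^2Q$, the hypothesis forces $d\ge3$. On $\mathcal G$, the left-hand side of (D.3) is at least $\lambda\hat\rho^2/C$. Therefore
$$\hat\rho=O_P\big(\sqrt Q/\lambda+\sqrt{\ln Q/\lambda}\big)=o_P(Q^{-1/d}).$$
Any $k\in\hat S\setminus S$ satisfies $\|P_S^\perp y_k\|\le\hat\rho\|y_k\|$. By Lemma 7(b) and a union bound, the probability that such a $k$ exists tends to zero.

*Proof of (ii).* With $M=B/\sqrt Q$, (D.3) gives $\|P_{\hat S}^\perp XM^{1/2}\|=O_P(1)$. For every nonempty $A$, $\det(I+M_{AA})\ge\operatorname{tr}M_{AA}\ge cQ^\gamma$. For each fixed $u$, the bound of Lemma 7(a) is thus $O(Q^{s-\gamma d/2})$, which tends to zero.

*Proof of (iii).* Here $\kappa(B)=\frac14\ln Q+O(1)$ and $5\le d\le7$, so Theorem 1 gives the statement on (2).

Condition on $X$, whose law does not depend on $Q$. The other columns are independent $\mathcal N(f,I_N)$ vectors, where $f\neq0$ is the average of the two columns of $X$. Put $f_0=f/\|f\|$, and complete it to an orthonormal basis $(f_0,w_0)$ of the span of $X$.

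By the central limit theorem, the compression of $\Delta_1/\sqrt q$ to $f^\perp$ converges in law to a matrix of the Gaussian orthogonal ensemble. Almost surely, $w_0$ is not an eigenvector of the limit. Given $\varepsilon$, there is therefore $\zeta>0$ such that, for large $Q$ and with probability at least $1-\varepsilon$,
$$\|\Delta_1\|\le\sqrt Q/\zeta,\qquad\max_{w\perp f,\ \|w\|=1}w^\top\Delta_1w\ge w_0^\top\Delta_1w_0+2\zeta\sqrt Q.$$
Cover the unit sphere of $f^\perp$, which has dimension $d$, by finitely many open caps of diameter at most $\zeta^2/2$. On the above event, all $w$ in one of these caps satisfy
$$w^\top\Delta_1w\ge w_0^\top\Delta_1w_0+\zeta\sqrt Q.\tag{D.4}$$

Fix any cap, put $\rho=Q^{-1/4}/\ln Q$, and split $S^c$ into two halves. Call a pair $(k,l)$, with $k$ in the first half and $l$ in the second, *good* if
$$y_k=uf_0+vw,\qquad y_l=u'f_0+v'w+h,$$
where $w$ is in the cap, $|u|\le1$, $v\in[1,2]$, $u'\in[3,4]$, $v'\in[1/2,1]$, $h\perp f_0,w$ and $\|h\|\le\rho$.

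A pair is good with probability of order $\rho^d$. Given $y_k$, this probability is $O(\rho^d)$. The same is true given $y_l$, since $w$ is then confined to a cap of radius $O(\rho)$. The number of good pairs thus has mean of order $Q^2\rho^d$, which diverges because $d\le7$. Its variance is $O(Q^2\rho^d+Q^3\rho^{2d})$. By Chebyshev's inequality, every cap has a good pair with probability tending to one.

Let $T$ be a good pair for the cap in (D.4). Since $u'v-uv'\ge2$, we have $P_T=f_0f_0^\top+ww^\top+O(\rho)$. By (D.2),
$$\operatorname{RSS}(T)-\operatorname{RSS}(S)\le O(Q\rho^2)-\zeta\sqrt Q+O(\rho\sqrt Q)\le-\zeta\sqrt Q/2$$
for large $Q$. So $S$ does not minimize RSS. By (D.1) and $\operatorname{RSS}(S)=O_P(Q)$, it does not maximize (3) either, outside an event of vanishing probability. Since $\varepsilon$ is arbitrary, (iii) follows. □

## Appendix E. Proof for the fast procedure

Work on the event (B.2), and put $\lambda=\lambda_{\min}(B)$. For large $C_3$, the hypothesis makes $j(\lambda)$, and hence $\lambda$, larger than any prescribed constant. The smallest singular value of $F=XB^{1/2}+Z$ is then at least $\sqrt{n\lambda}/C$.

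By (B.1) and Weyl's inequality, $\|(I-\hat P)(G-c_0I)\|\le\|\Delta\|$, so that $\|(I-\hat P)FF^\top\|\le2\|\Delta\|$. It follows that $\|(I-\hat P)F\|\le C\sqrt{Q/\lambda}$, and
$$\|(I-\hat P)X\|\le\frac{\|(I-\hat P)F\|+\|Z\|}{\sqrt\lambda}\le C\sqrt{n/j(\lambda)}.$$
Since $\hat P$ and $P_S$ have the same rank, $\|\hat P-P_S\|\le\rho$, where $\rho=C/\sqrt{j(\lambda)}$.

Every variable of $S$ thus has a value at most $\rho$ in Step 2. An error requires some $k\notin S$ with a value at most $\rho$, and then $\|P_S^\perp y_k\|\le2\rho\|y_k\|$. By Lemma 7(b), this has probability at most $Qe^{Cn}j(\lambda)^{-d/2}$, which is below $\varepsilon/2$ for large $C_3$. □

## References

[1] H. Bensmail, G. Celeux, Regularized Gaussian discriminant analysis through eigenvalue decomposition, Journal of the American Statistical Association 91 (1996) 1743–1748.

[2] T.T. Cai, L. Zhang, High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data, Journal of the Royal Statistical Society B 81 (2019) 675–705.

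[3] G. Celeux, C. Maugis-Rabusseau, M. Sedki, Variable selection in model-based clustering and discriminant analysis with a regularization approach, Advances in Data Analysis and Classification 13 (2019) 259–278.

[4] G. Connor, R.A. Korajczyk, Performance measurement with the arbitrage pricing theory: a new framework for analysis, Journal of Financial Economics 15 (1986) 373–394.

[5] A.-P. Fortin, P. Gagliardini, O. Scaillet, Eigenvalue tests for the number of latent factors in short panels, arXiv:2210.16042.

[6] A. Hero, B. Rajaratnam, Hub discovery in partial correlation graphical models, arXiv:1109.6846.

[7] Y. Jin, B.D. Rao, Support recovery of sparse signals in the presence of multiple measurement vectors, arXiv:1109.1895.

[8] G. Kapetanios, M.H. Pesaran, S. Reese, Detection of units with pervasive effects in large panel data models, Journal of Econometrics 221 (2021) 510–541.

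[9] M. Kolar, H. Liu, Optimal feature selection in high-dimensional discriminant analysis, IEEE Transactions on Information Theory 61 (2015) 1063–1083.

[10] B. Laurent, P. Massart, Adaptive estimation of a quadratic functional by model selection, The Annals of Statistics 28 (2000) 1302–1338.

[11] C. Maugis, G. Celeux, M.-L. Martin-Magniette, Variable selection in model-based clustering: a general variable role modeling, Computational Statistics and Data Analysis 53 (2009) 3872–3882.

[12] C. Maugis, G. Celeux, M.-L. Martin-Magniette, Variable selection in model-based discriminant analysis, Journal of Multivariate Analysis 102 (2011) 1374–1387.

[13] J. Parker, D. Sul, Identification of unknown common factors: leaders and followers, Journal of Business and Economic Statistics 34 (2016) 227–239.

[14] Y. Polyanskiy, H.V. Poor, S. Verdú, Channel coding rate in the finite blocklength regime, IEEE Transactions on Information Theory 56 (2010) 2307–2359.

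[15] A.E. Raftery, N. Dean, Variable selection for model-based clustering, Journal of the American Statistical Association 101 (2006) 168–178.

[16] J.Á. Sánchez Gómez, W. Mo, J. Zhao, Y. Liu, Hub detection in Gaussian graphical models, arXiv:2505.23707.

[17] A. Sood, T. Hastie, A statistical view of column subset selection, arXiv:2307.12892, version of October 2024.

[18] L. Zheng, D.N.C. Tse, Communication on the Grassmann manifold: a geometric approach to the noncoherent multiple-antenna channel, IEEE Transactions on Information Theory 48 (2002) 359–383.
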